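\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title[Over-relaxation and inertia on Hadamard manifolds]{The Hadamard manifolds on which the proximal point algorithm admits over-relaxation and inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Over Euclidean space, the proximal point algorithm converges with every relaxation parameter below $2$ (Eckstein and Bertsekas) and with every inertial parameter below $1/3$ (Alvarez and Attouch). We determine the Hadamard manifolds on which these two theorems hold, allowing finitely many monotone vector fields with a common zero. The answer is the same for both: they are the Euclidean spaces and the real, complex, quaternionic and octonionic hyperbolic spaces. On every other Hadamard manifold, over-relaxation fails already for a single strongly convex function with finitely many step sizes, and inertia fails already for cyclic projections. On non-flat symmetric spaces of higher rank, such as the positive definite matrices, every amount of over-relaxation and every amount of inertia produces periodic orbits of cyclic projections. As a consequence, a recent convergence theorem of Despr\'es and Pischke is false as stated, and for minimization problems we identify exactly where it is true.
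\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

Many problems of optimization and equilibrium theory ask for a zero of a monotone operator $A$, or for a common zero of several such operators. The basic method for this task is the proximal point algorithm \cite{Martinet,Rockafellar}, which iterates the resolvents $(I+\beta_kA)^{-1}$. To speed it up, one commonly adds an inertial step and a relaxation step:
\[
y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad z_k=(I+\beta_kA)^{-1}y_k,\qquad x_{k+1}=(1-\rho_k)y_k+\rho_kz_k .
\]
The linear theory of this scheme rests on two results, in both of which the step sizes $\beta_k$ are arbitrary apart from a positive lower bound. Eckstein and Bertsekas \cite{EB} proved convergence for $\alpha_k=0$ and $\rho_k$ in a compact subset of $(0,2)$. Alvarez and Attouch \cite{AA} proved convergence for $\rho_k=1$ and nondecreasing $\alpha_k\le\alpha<1/3$, and also for larger $\alpha<1$ under the a posteriori condition $\sum_k\alpha_k\|x_k-x_{k-1}\|^2<\infty$. Alvarez \cite{Alvarez} combined the two devices.

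The plain algorithm converges on every Hadamard manifold \cite{FO,LLM}. Inertia and over-relaxation are harder to transfer, since they prolong a geodesic beyond its endpoint, where nonpositive curvature works against the method. Despr\'es and Pischke \cite{DP} recently formulated the full scheme on Hadamard manifolds, for the strongly quasiconvex equilibrium problems of Grad, Lara and Marcavillaca \cite{GLM}, and stated that it converges on all of them. Their proof uses the inequality
\begin{equation}\label{false}
d^2(z,w)\le(1+t)d^2(x,w)-t\,d^2(y,w)+t(1+t)d^2(x,y),\qquad z=\exp_x(-t\exp_x^{-1}y),
\end{equation}
which is \cite[Lemma 2.2]{DP} and is attributed there to the work \cite{KCK,SSG} on inertial methods. However, the $\mathrm{CAT}(0)$ inequality for the segment from $y$ to $z$ is exactly the reverse of \eqref{false}. Hence \eqref{false} holds for all points only if the manifold is flat. This leaves open the question behind these works: on which curved spaces do over-relaxation and inertia converge?

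\subsection{The contributions of the present paper and related work}

We answer this question for the classical parameter ranges (Theorem \ref{main}). The range $\rho_k<2$ is valid on a Hadamard manifold if and only if the manifold is Euclidean or a symmetric space of rank one, and the same is true of the range $\alpha_k<1/3$.

In the positive direction, neither constant deteriorates on the hyperbolic spaces. No bound on the initial distance is needed, nor on the step sizes from above. Over-relaxation works because the distance from a point to a geodesic is symmetric about its minimum. For inertia, we use that $\alpha=1/3$ turns the method into the two-step backward differentiation formula, and we construct a hyperbolic counterpart of Dahlquist's energy \cite{Dahlquist} for that formula.

In the negative direction, we construct counterexamples on each of the remaining manifolds, including arbitrarily small perturbations of the hyperbolic plane. On non-flat symmetric spaces of higher rank, no $\rho>1$ and no $\alpha>0$ is safe (Theorem \ref{higher}). Corollary \ref{source} draws the consequences for \cite{DP}.

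Besides \cite{DP}, the closest earlier work concerns reflections, that is $\rho=2$. Fern\'andez-Le\'on and Nicolae \cite{FN} showed that reflections in convex sets are nonexpansive in constant curvature, which covers over-relaxed projections in real hyperbolic space. Bergmann, Persch and Steidl \cite{BPS} showed that nonexpansiveness can fail on symmetric Hadamard manifolds. Related stability questions for the implicit Euler and midpoint rules are studied in \cite{ACCOT}. We know of no earlier characterization of the present kind, and of no proof of the bound $1/3$ on a non-flat Hadamard manifold.

\subsection{Outline of the present paper}

Section \ref{sec:prelim} collects the geometric tools. Section \ref{sec:alg} defines the method and states the main results. Their positive halves are proved in Section \ref{sec:conv} and their negative halves in Section \ref{sec:div}.

\section{Preliminaries}\label{sec:prelim}

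\subsection{Hadamard manifolds}

Throughout, $X$ is a smooth finite-dimensional Hadamard manifold with distance $d$; see \cite{Bacak,BH} for background. We write $\log_x=\exp_x^{-1}$ and $[x,y]$ for the segment from $x$ to $y$, and we put
\[
S_t(p,y):=\exp_p(-t\log_py),\qquad S:=S_1 .
\]
The function $\frac12d^2(\cdot,o)$ is smooth, has gradient $-\log_xo$ at $x$, and has second derivative at least $1$ along unit speed geodesics. In particular, $z$ is the metric projection of $y$ onto $[o,z]$ if and only if
\begin{equation}\tag{O}\label{O}
\ip{\log_zy}{\log_zo}\le0 .
\end{equation}

We call $X$ \emph{two-point homogeneous} if it is Euclidean or a rank one symmetric space of noncompact type. This agrees with the usual meaning of the term, but we use it only as an abbreviation. Let $H^2$ be the real hyperbolic plane. Along a unit speed geodesic $\gamma$, let $\mathcal R(\tau)=R(\cdot,\gamma'(\tau))\gamma'(\tau)$ be the Jacobi operator, written in a parallel frame. The following is classical.

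\begin{lemma}\label{dichotomy}
If $\mathcal R$ is constant along every geodesic, then $X$ is a symmetric space. A symmetric $X$ which is not two-point homogeneous contains, after rescaling, a totally geodesic copy of $H^2\times\R$.
\end{lemma}
\begin{proof}
If $\mathcal R$ is constant, a Jacobi field with $J(0)=0$ satisfies $|J(-\tau)|=|J(\tau)|$. Hence every geodesic symmetry $S(p,\cdot)$ is an isometry. In the second situation, $X$ is not flat and has rank at least two. A restricted root determines a totally geodesic hyperbolic plane, and a nonzero vector of the maximal flat in the kernel of that root commutes with the corresponding copy of $\mathfrak{sl}_2$; see \cite{Helgason}. Together they give the product.
\end{proof}

\subsection{Symmetric spaces of rank one}

We normalize these spaces to have maximal sectional curvature $-1$, so that the curvature lies in $[-4,-1]$. Real hyperbolic space embeds totally geodesically in complex hyperbolic space, so we may work inside $\K H^n$ with $\K\in\{\C,\mathbb H,\mathbb O\}$ and $n\ge2$, where $n=2$ for $\mathbb O$. This space is the unit ball of $\K^n$ with
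\begin{equation}\label{ball}
\cosh^2d(p,o)=\frac{\sum_{i,j=0}^n\epsilon_i\epsilon_j\ip{p_i\bar p_j}{o_i\bar o_j}}{(1-|p|^2)(1-|o|^2)} .
\end{equation}
Here $p_0=o_0=\epsilon_0=1$, $\epsilon_i=-1$ for $i\ge1$, and $\ip ab=\operatorname{Re}(a\bar b)$; see \cite[\S19]{Mostow}.

The points with coordinates in $\C^2\times\{0\}$ form a totally geodesic $\C H^2$. We represent its points by \emph{lifts} $\xi\in\C^3$ with $(\xi,\xi)=1$, where $(\xi,\eta)=\xi_0\bar\eta_0-\xi_1\bar\eta_1-\xi_2\bar\eta_2$. The distance between $[\xi]$ and $[\eta]$ has hyperbolic cosine $|(\xi,\eta)|$. The unit speed geodesics are $[\xi\cosh\tau+u\sinh\tau]$ with $(\xi,u)=0$ and $(u,u)=-1$.

\begin{lemma}\label{model}
Given $o,x,y,z\in\K H^n$, we may assume after an isometry that $x,y,z\in\C H^2$. There is then a real linear map $w:\C^3\to\K$ such that $|w(\lambda\xi)|=|\lambda||w(\xi)|$ for $\lambda\in\C$, and such that $\cosh d([\xi],o)=|w(\xi)|$ for all lifts $\xi$.
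\end{lemma}
\begin{proof}
Move $x$ to $0$ and $y$ to the real axis of the first coordinate. The stabilizer of this axis is transitive on the unit sphere of $\K^{n-1}$. For $\K\ne\C$ it is even transitive on the product of the unit spheres of $\operatorname{Im}\K$ and $\K^{n-1}$, by Kostant's double transitivity theorem \cite{Kostant}. So $z$ can be moved into $\C H^2$.

Two elements of $\K$ generate an associative algebra. Hence, for complex $p_i,p_j$,
\[
\ip{p_i\bar p_j}{o_i\bar o_j}=\ip{(p_i\bar p_j)o_j}{o_i}=\ip{\bar p_jo_j}{\bar p_io_i}.
\]
By \eqref{ball}, the map $w(\xi):=(\bar\xi_0-\bar\xi_1o_1-\bar\xi_2o_2)/\sqrt{1-|o|^2}$ gives the distance formula. For the same reason, $w(\lambda\xi)=\bar\lambda w(\xi)$.
\end{proof}

In particular, along every unit speed geodesic $\gamma$ we have
\begin{equation}\label{along}
\cosh^2d(\gamma(\tau),o)=|P\cosh\tau+P'\sinh\tau|^2
\end{equation}
with $P=w(\xi)$ and $P'=w(u)$. The left side determines $|P|^2$, $\ip P{P'}$ and $|P'|^2$, so these three numbers do not depend on any choices.

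\section{Relaxed-inertial proximal point algorithms on Hadamard manifolds}\label{sec:alg}

A set-valued vector field $A$ is \emph{monotone} if $\ip{u}{\log_xy}+\ip{u'}{\log_yx}\le0$ for all $u\in A(x)$ and $u'\in A(y)$. A \emph{problem} is a finite family $A_0,\dots,A_{m-1}$ of monotone vector fields with closed graphs and a common zero. We extend it periodically by $A_{k+m}=A_k$. A \emph{run} of the method consists of points $x_{-1},x_0$ and sequences with
\begin{equation}\tag{RIPPA}\label{RIPPA}
\begin{cases}
y_k=\exp_{x_k}(-\alpha_k\log_{x_k}x_{k-1}),\\
\log_{z_k}y_k\in\beta_kA_k(z_k),\\
x_{k+1}=\exp_{z_k}((1-\rho_k)\log_{z_k}y_k),
\end{cases}
\end{equation}
where always $\inf_k\beta_k>0$. The second line says that $z_k$ is the resolvent of $\beta_kA_k$ at $y_k$; see \cite{LLM} for its existence. Monotonicity gives \eqref{O} for $y_k$, $z_k$ and every common zero $o$.

If $m=1$ and $A_0=\partial h$ for a proper lower semicontinuous convex $h$, then $z_k=\Prox_{\beta_kh}(y_k)$ is the minimizer of $h+d^2(y_k,\cdot)/2\beta_k$. This is the scheme of \cite{DP} for the bifunction $h(y)-h(x)$. If the $A_i$ are normal cones of closed convex sets, we speak of \emph{cyclic projections}.

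We consider two conditions on the parameters:
\begin{enumerate}
\item[$(R)$] There are $\alpha,\rho\in[0,1)$ with $\alpha_k\in[0,\alpha]$ and $\rho_k\in[1-\rho,1+\rho]$ for all $k$, and $\sum_k\alpha_kd^2(x_k,x_{k-1})<\infty$.
\item[$(I)$] There is $\alpha<1/3$ with $\alpha_k\in[0,\alpha]$ and $\rho_k=1$ for all $k$.
\end{enumerate}

\begin{theorem}\label{main}
For a Hadamard manifold $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is Euclidean or a symmetric space of rank one.
\item[(ii)] For every problem, every run satisfying $(R)$ converges to a common zero.
\item[(iii)] For every problem, every run satisfying $(I)$ converges to a common zero.
\item[(iv)] For every strongly convex $h:X\to\R$, every run with $\alpha_k=0$, constant $\rho_k\in(1,2)$ and finitely many distinct step sizes converges to the minimizer of $h$.
\item[(v)] Cyclic projections onto finitely many segments with a common endpoint converge whenever $\rho_k=1$ and $\alpha_k\in[0,1/3)$ is constant.
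\end{enumerate}
\end{theorem}

The implications (ii)$\Rightarrow$(iv) and (iii)$\Rightarrow$(v) are trivial. Theorems \ref{convR} and \ref{convI} show that (i) implies (ii) and (iii). Theorems \ref{divR} and \ref{divI} show that each of (iv) and (v) implies (i).

\begin{theorem}\label{higher}
Let $X$ be a non-flat symmetric Hadamard manifold of rank at least two, for instance the positive definite $n\times n$ matrices, $n\ge2$, with the affine-invariant metric. For every constant choice $(\alpha_k,\rho_k)=(0,\rho)$ with $1<\rho<2$, and for every constant choice $(\alpha_k,\rho_k)=(\alpha,1)$ with $0<\alpha<1$, there are finitely many segments with a common endpoint for which cyclic projections have a nonconstant periodic run.
\end{theorem}

Recall that $h$ is \emph{strongly quasiconvex} with modulus $\mu>0$ if, for all geodesics $\gamma:[0,1]\to X$ and all $\lambda\in[0,1]$,
\[
h(\gamma(\lambda))\le\max\{h(\gamma(0)),h(\gamma(1))\}-\lambda(1-\lambda)\tfrac\mu2d^2(\gamma(0),\gamma(1)).
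\]

\begin{corollary}\label{source}
Consider the convergence assertions of \cite[Theorems 4.12 and 4.24]{DP} for $K=X$ and bifunctions $f(x,y)=h(y)-h(x)$ with $h$ strongly quasiconvex. They are true if and only if $X$ is Euclidean or a symmetric space of rank one.
\end{corollary}

\section{Convergence theorems}\label{sec:conv}

In this section $X$ is two-point homogeneous and $o\in X$ is fixed.

\subsection{Basic lemmas}

Put $\varphi:=d^2(\cdot,o)$ in the Euclidean case and $\varphi:=\log\cosh d(\cdot,o)$ in rank one. The next two lemmas replace the two uses of \eqref{false} in \cite{DP}.

\begin{lemma}\label{fejer}
If \eqref{O} holds, $\rho\in[0,2]$ and $x^+=\exp_z((1-\rho)\log_zy)$, then
\[
d^2(x^+,o)\le d^2(y,o)-\rho(2-\rho)d^2(y,z).
\]
\end{lemma}
\begin{proof}
Let $\ell=d(y,z)>0$ and let $\gamma$ have unit speed, with $\gamma(0)=y$ and $\gamma(\ell)=z$. The function $F(\tau)=d^2(\gamma(\tau),o)$ has a unique minimizer $\tau_0$, and $\tau_0\ge\ell$ by \eqref{O}.

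Moreover, $F$ is symmetric about $\tau_0$. This is clear in the Euclidean case. In rank one, \eqref{along} has the form $Ae^{2\tau}+Be^{-2\tau}+C$, and $A,B>0$ because it tends to infinity in both directions.

Thus $F(\tau)-(\tau-\tau_0)^2$ is convex and symmetric about $\tau_0$. As $|\rho\ell-\tau_0|\le\tau_0$, we get
\[
F(\rho\ell)-F(0)\le(\rho\ell-\tau_0)^2-\tau_0^2\le-\rho(2-\rho)\ell^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{extra}
For $t\ge0$ we have $\varphi(S_t(x,x'))\le(1+t)\varphi(x)-t\varphi(x')+t(1+t)d^2(x,x')$.
\end{lemma}
\begin{proof}
It suffices to show that $\varphi''\le2$ along unit speed geodesics, since then $\varphi(\gamma(\tau))-\tau^2$ is concave. The Euclidean case is clear. In rank one, Hessian comparison for $r=d(\gamma(\cdot),o)$ gives $r''\le2\coth(2r)(1-r'^2)$. Hence $\varphi''\le r'^2+(1+\tanh^2r)(1-r'^2)\le2$.
\end{proof}

\subsection{Convergence under condition $(R)$}

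With these lemmas, the argument of \cite{AA,Alvarez} applies.

\begin{theorem}\label{convR}
Let the sequences satisfy the first and third lines of \eqref{RIPPA} and $(R)$, and let \eqref{O} hold for $y_k,z_k,o$ and all $k$. Then $d(x_k,o)$ converges, and $d(x_k,y_k)$, $d(y_k,z_k)$ and $d(x_k,x_{k+1})$ tend to $0$. In particular, every run satisfying $(R)$ converges to a common zero.
\end{theorem}
\begin{proof}
Let $\delta_k=\max\{\varphi(x_k)-\varphi(x_{k-1}),0\}$. Lemma \ref{fejer} gives $\varphi(x_{k+1})\le\varphi(y_k)$, so Lemma \ref{extra} yields
\[
\delta_{k+1}\le\alpha\delta_k+2\alpha_kd^2(x_k,x_{k-1}).
\]
Therefore $\sum_k\delta_k<\infty$. As $\varphi\ge0$, the sequences $\varphi(x_k)$ and $d(x_k,o)$ converge. Further, $d^2(x_k,y_k)\le\alpha_kd^2(x_k,x_{k-1})\to0$, so $d(y_k,o)$ has the same limit as $d(x_k,o)$. Since $\rho_k(2-\rho_k)\ge1-\rho^2$, Lemma \ref{fejer} now gives $d(y_k,z_k)\to0$, and hence $d(x_k,x_{k+1})\to0$.

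A run is thus bounded; let $\bar x$ be a cluster point. For each $i<m$, a subsequence of $(z_k)$ with $k\equiv i \pmod m$ tends to $\bar x$, while $\beta_k^{-1}\log_{z_k}y_k\to0$. Closedness of the graph gives $0\in A_i(\bar x)$. Taking $o=\bar x$ shows that $d(x_k,\bar x)$ converges, necessarily to $0$.
\end{proof}

\subsection{Convergence under condition $(I)$}

For vectors $P,Q,Z$ of a Euclidean space, expanding both sides gives Dahlquist's identity
\begin{equation}\label{dahl}
|P|^2+|3Q-2P|^2=|Z|^2+|2Z-P|^2+6\ip{Q-Z}{Z}+|Z-3Q+2P|^2 .
\end{equation}
In the Euclidean case we put $U(x)=|x-o|^2$ and $V(x,y)=\frac12|x-o|^2+\frac12|3y-2x-o|^2$.

In rank one we put $U(x)=\cosh^2d(x,o)$. For $\sigma=d(x,y)$, take $P,P'$ from \eqref{along} for the geodesic with $\gamma(0)=x$ and $\gamma(\sigma)=y$, let $Q=P+P'\tanh\sigma$, and define
\begin{equation}\label{V}
2V(x,y):=|P|^2+|3Q-2P|^2+9\sinh^2\sigma\cosh^2\sigma\,|Q|^2 .
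\end{equation}
This depends only on $x,y,o$. Note that $U(x)=|P|^2=V(x,x)$ and $U(y)=\cosh^2\sigma\,|Q|^2$. The following lemma is the main estimate of this section.

\begin{lemma}\label{key}
If \eqref{O} holds, then $V(z,S_{1/3}(z,x))\le V(x,y)$ for every $x\in X$.
\end{lemma}
\begin{proof}
The Euclidean case is \eqref{dahl} with $(P,Q,Z)=(x-o,y-o,z-o)$. In rank one we use Lemma \ref{model}. Let $s=d(x,z)$ and $\theta=\tanh(s/2)$. Choose lifts
\[
\xi,\qquad\eta=\xi\cosh\sigma+u\sinh\sigma,\qquad\zeta=\xi\cosh s+v\sinh s
\]
of $x,y,z$. Then $P=w(\xi)$ and $Q=w(\eta)/\cosh\sigma$. Put $M=\cosh s\;w(\zeta)$ and $\Delta=M-P$.

\textbf{Step 1: The angle condition.} Let $\lambda=(\eta,\zeta)$ and $\ell=d(y,z)$. As $|(u,v)|\le1$, we have
\[
\lambda=\cosh\sigma\cosh s\,(1+\varepsilon\kappa),\qquad\varepsilon=\tanh\sigma\tanh s,\qquad|\kappa|\le1 .
\]
For the lift $\zeta'=\lambda\zeta/|\lambda|$ of $z$ we have $(\eta,\zeta')=\cosh\ell$. Hence $\eta=\lambda\zeta+e\sinh\ell$, where $e$ is the unit tangent at $\zeta'$ pointing to $y$. By \eqref{O}, the derivative $2\ip{w(\zeta')}{w(e)}$ of $U$ in this direction is nonnegative. So $M_0:=w(\lambda\zeta)/\cosh\sigma$ satisfies
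\begin{equation}\label{thales}
\ip{Q-M_0}{M_0}\ge0,\qquad\text{that is,}\qquad|2M_0-Q|\le|Q| .
\end{equation}
Since $|M-M_0|\le\varepsilon|M|$, we obtain $|2M-Q|\le|Q|+2\varepsilon|M|$. This implies $(1-\varepsilon)|M|\le|Q|$ and, after squaring,
\[
\ip{M}{M-Q}\le\varepsilon|M|\,(|Q|+\varepsilon|M|)\le\frac{\varepsilon}{1-\varepsilon}|M||Q| .
\]
Now $\varepsilon/(1-\varepsilon)=\sinh\sigma\sinh s/\cosh(s-\sigma)$ and $\cosh\sigma\cosh(s-\sigma)\ge\cosh^2(s/2)$. Thus $\varepsilon/(1-\varepsilon)\le2\theta\sinh\sigma\cosh\sigma$, and for every $g\ge0$,
\[
6g\ip{M}{M-Q}\le9\sinh^2\sigma\cosh^2\sigma\,|Q|^2+4g^2\theta^2|M|^2 .
\]
Combining this with \eqref{dahl} for $Z=gM$ yields
\[
2V(x,y)\ge|2gM-P|^2+(6g-5g^2-4g^2\theta^2)|M|^2 .
\]
Writing $2g=1+b$, we get for every $b\ge-1$:
\begin{equation}\label{before}
2V(x,y)\ge|\Delta|^2+2b\ip M\Delta+\Big(2-\tfrac14(1-b)^2-(1+b)^2\theta^2\Big)|M|^2 .
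\end{equation}

\textbf{Step 2: The new energy.} If $s=0$, then $\Delta=0$ and \eqref{before} with $b=1$ is the claim. So let $s>0$ and $q=\sinh^2(s/3)$. The triple angle formulas give
\[
\cosh s=(1+4q)\sqrt{1+q},\qquad a:=\frac{\tanh(s/3)}{\tanh s}=\frac{1+4q}{3+4q}.
\]
The unit tangent at $\zeta$ pointing away from $x$ is $(\zeta\cosh s-\xi)/\sinh s$, and $w$ maps it to $\Delta/\sinh s$. So for the pair $(z,S_{1/3}(z,x))$, the roles of $P$ and $Q$ are played by $M/\cosh s$ and $(M+a\Delta)/\cosh s$. With $c=9q(1+q)$, we find
\begin{equation}\label{after}
2V(z,S_{1/3}(z,x))=\frac{a^2(9+c)|\Delta|^2+2a(3+c)\ip M\Delta+(2+c)|M|^2}{\cosh^2s}.
\end{equation}

\textbf{Step 3: Comparison of coefficients.} Choose
\[
b=\frac{a(3+c)}{\cosh^2s}=\frac{3+9q+9q^2}{D},\qquad D:=(1+q)(1+4q)(3+4q).
\]
Then the mixed terms of \eqref{before} and \eqref{after} agree. The coefficient of $|\Delta|^2$ in \eqref{after} is
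\[
\frac{9+9q+9q^2}{9+33q+40q^2+16q^3}\le1 .
\]
It remains to show that $(1+b)^2\theta^2\le L$, where $L:=2-(2+c)/\cosh^2s-\frac14(1-b)^2$. We compute $D(1+b)=6+28q+41q^2+16q^3$ and
\begin{align*}
D^2L&=q(9+39q+32q^2)(1+q)(3+4q)^2-\tfrac14q^2(10+23q+16q^2)^2\\
&\ge q\,(81+623q+1820q^2+2547q^3+1720q^4+448q^5).
\end{align*}
Further, $\cosh s\le(1+4q)(1+q/2)$ gives
\[
\theta^2=\frac{\cosh s-1}{\cosh s+1}\le\frac{q(9+4q)}{4+9q+4q^2}.
\]
So it suffices that
\begin{multline*}
(9+4q)(6+28q+41q^2+16q^3)^2\\
\le(4+9q+4q^2)(81+623q+1820q^2+2547q^3+1720q^4+448q^5).
\end{multline*}
This holds coefficient by coefficient:
\[
\begin{array}{l|rrrrrrrr}
&1&q&q^2&q^3&q^4&q^5&q^6&q^7\\\hline
\text{left}&324&3168&12828&27496&33145&22116&7552&1024\\
\text{right}&324&3221&13211&29060&37083&27460&10912&1792
\end{array}
\]
This proves the lemma.
\end{proof}

\begin{theorem}\label{convI}
Let the sequences satisfy the first and third lines of \eqref{RIPPA} and $(I)$, and let \eqref{O} hold for $y_k,z_k,o$ and all $k$. Then $E_k:=\max\{U(x_k),V(x_k,y_k)\}$ satisfies
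\[
E_{k+1}\le E_k-\tfrac14(1-3\alpha)\,d^2(x_{k+1},x_k).
\]
In particular, $(R)$ holds, and every run satisfying $(I)$ converges to a common zero. In rank one and for $x_{-1}=x_0$,
\[
\sum_{k=0}^\infty d^2(x_{k+1},x_k)\le\frac{4\sinh^2d(x_0,o)}{1-3\alpha}.
\]
\end{theorem}
\begin{proof}
Write $x,y,z$ for $x_k,y_k,x_{k+1}=z_k$, and keep the notation $\sigma,\ell,s$ from above. Note that $\max\{\sigma,\ell\}\ge s/2$. We first treat rank one. We have
\[
|P|^2+|3Q-2P|^2=3|Q|^2-|P|^2+6|Q-P|^2,
\]
and \eqref{thales} gives $U(y)\ge U(z)\cosh^2\ell$. Therefore
\[
E_k\ge\frac{2V(x,y)+U(x)}3\ge(1+3\sinh^2\sigma\cosh^2\sigma)|Q|^2\ge U(y)\cosh^2\sigma\ge U(z)\cosh^2(s/2).
\]
As $U\ge1$, this yields
\begin{equation}\label{gap}
E_k-U(z)\ge\sinh^2(s/2).
\end{equation}
If $s=0$, then $E_{k+1}=U(z)$ and we are done. Otherwise, let $\gamma$ be the unit speed geodesic leaving $z$ away from $x$, and let $P,P'$ now denote its vectors in \eqref{along}. By \eqref{V},
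\[
\frac{V(z,\gamma(\tau))-U(z)}{\tanh\tau}=3\ip P{P'}+\tfrac92|P'|^2\tanh\tau+\tfrac98(1-e^{-4\tau})\,e^{2\tau}U(\gamma(\tau)).
\]
This is nondecreasing in $\tau>0$, because $\log\cosh d(\cdot,o)$ is $1$-Lipschitz. Compare $\tau=\alpha_{k+1}s$ with $\tau=s/3$ and apply Lemma \ref{key}. With $\vartheta=\tanh(\alpha s)/\tanh(s/3)$, we get $V(z,y_{k+1})-U(z)\le\vartheta(E_k-U(z))$. Hence
\begin{equation}\label{mix}
E_{k+1}\le E_k-(1-\vartheta)(E_k-U(z)).
\end{equation}
Finally,
\[
(1-\vartheta)\sinh^2\frac s2=\frac{\sinh((\frac13-\alpha)s)\sinh^2(s/2)}{\sinh(s/3)\cosh(\alpha s)}\ge\Big(\frac13-\alpha\Big)s\,\frac{\cosh s-1}{\sinh(2s/3)}\ge\frac{1-3\alpha}4s^2 .
\]
The last step uses $\cosh s-1\ge\frac34s\sinh(2s/3)$, which holds termwise for the Taylor series since $n(4/9)^{n-1}\le1$ for $n\ge1$. Together with \eqref{gap} and \eqref{mix}, this proves the estimate.

In the Euclidean case, the same computation gives $E_k\ge U(y)+2\sigma^2\ge U(z)+s^2/4$. Convexity of $V(z,\cdot)$ and Lemma \ref{key} give \eqref{mix} with $\vartheta=3\alpha$, so the estimate holds here too. The remaining claims follow by summation and Theorem \ref{convR}.
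\end{proof}

\section{Non-convergence theorems}\label{sec:div}

\subsection{Basic lemmas}

We first show that every other manifold has a configuration in which extrapolation moves away from a solution.

\begin{lemma}\label{product}
The following hold in $H^2\times\R$.
\begin{enumerate}
\item[(a)] For every $\Lambda>0$ there are $o,z,y$ with
\begin{equation}\label{gain}
\ip{\log_zy}{\log_zo}<-\Lambda d^2(z,o)\quad\text{and}\quad d(S(z,y),o)>d(y,o).
\end{equation}
\item[(b)] For every $t>0$ there are $o,z,y$ with $\ip{\log_zy}{\log_zo}<0$ and $d(S_t(z,y),o)>d(y,o)$.
\item[(c)] There are a point $o$ and a geodesic $\gamma$ such that $F=d^2(\gamma(\cdot),o)$ has $F'(0)=0\ne F'''(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $o'\in H^2$ and a unit speed geodesic $\eta$ whose nearest point $\eta(0)$ has distance $a>0$ from $o'$. Then $r(\tau)=d(\eta(\tau),o')$ satisfies $\cosh r=\cosh a\cosh\tau$, so $r=a+|\tau|+O(1)$ uniformly. For $o=(o',0)$ and $\gamma(\tau)=(\eta(\tau),b+\tau)$ we have $F(\tau)=r^2+(b+\tau)^2$.

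Fix $\delta\in(0,1)$ and $\lambda>0$, and put $b=(1-\delta)a$, $z=\gamma(-\sqrt a)$ and $y=\gamma(-\sqrt a-\lambda a)$. As $a\to\infty$, we have $r'(-\sqrt a)\to-1$, and so
\begin{gather*}
a^{-2}\ip{\log_zy}{\log_zo}=\frac{\lambda}{2a}F'(-\sqrt a)\to-\lambda\delta,\qquad a^{-2}d^2(z,o)\to1+(1-\delta)^2,\\
a^{-2}\big(d^2(S_t(z,y),o)-d^2(y,o)\big)\to2\lambda\big(t(2-\delta)-\delta+(t^2-1)\lambda\big).
\end{gather*}
For (a) take $t=1$, $\delta=1/2$ and $\lambda=4\Lambda$. For (b) take $\delta$ and $\lambda$ small.

For (c), note that $r$ is even and $r(\tau)-\tau\to\log\cosh a>0$ as $\tau\to\infty$. So $r^2$ is not a quadratic polynomial. Choose $\tau_1$ with $(r^2)'''(\tau_1)\ne0$, choose $b$ with $F'(\tau_1)=0$, and shift the parameter.
\end{proof}

\begin{lemma}\label{rigid}
If $X$ is not two-point homogeneous, then assertions (a) and (c) of Lemma \ref{product} hold in $X$.
\end{lemma}
\begin{proof}
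Both assertions are invariant under rescaling. By Lemmas \ref{dichotomy} and \ref{product}, it suffices to show that the failure of either one makes $\mathcal R$ constant along all geodesics. Let $\gamma$ be a unit speed geodesic, $z=\gamma(0)$, $v=\gamma'(0)$, and let $u\perp v$ be a unit vector.

Suppose that (a) fails for some $\Lambda$. Let $H^\pm_\ell$ be the Hessian of $d(\cdot,\gamma(\pm\ell))$ at $z$, and let $o=\exp_z(\varepsilon u-2\Lambda\varepsilon^2v/\ell)$. For small $\varepsilon$, the first inequality of \eqref{gain} holds with $y=\gamma(\ell)$, so the second one fails. Since
\[
d(\gamma(\pm\ell),o)=\ell\pm2\Lambda\varepsilon^2/\ell+\tfrac12\varepsilon^2H^\pm_\ell(u,u)+O(\varepsilon^3),
\]
we get $H^-_\ell(u,u)-H^+_\ell(u,u)\le8\Lambda/\ell$. Reversing $\gamma$ gives the same bound with the signs exchanged.

As $\ell\to\infty$, the forms $H^\pm_\ell$ converge to the Hessians $H^\pm$ of the two Busemann functions of $\gamma$. Along $\gamma$, these solve the Riccati equations $\mp(H^\pm)'+(H^\pm)^2+\mathcal R=0$ on $\gamma'^\perp$; see \cite{HI}. We have shown that $H^+=H^-$ at every point of $\gamma$. Subtracting the two equations gives $(H^+)'=0$, so $\mathcal R=-(H^+)^2$ is constant.

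Suppose that (c) fails, and put $F(\varepsilon,\tau)=d^2(\exp_z(\varepsilon u),\gamma(\tau))$. Then $\partial_\tau F(\varepsilon,0)=0$, and hence $\partial_\tau^3F(\varepsilon,0)=0$, for all $\varepsilon$. For small $\tau>0$, the Jacobi field with $J(0)=u$ and $J(\tau)=0$ is $J(\sigma)=(1-\sigma/\tau)u+e(\sigma)$, where $e=O(\tau^2)$ vanishes at both ends and $e'=O(\tau)$. The second variation formula gives
\[
\tfrac12\partial_\varepsilon^2F(0,\tau)=\tau\int_0^\tau\big(|J'|^2-\ip{\mathcal RJ}J\big)\,d\sigma=1-\frac{\tau^2}3\ip{\mathcal R(0)u}u-\frac{\tau^3}{12}\ip{\mathcal R'(0)u}u+O(\tau^4).
\]
The coefficient of $\tau^3$ must vanish, so the symmetric operator $\mathcal R'(0)$ is zero.
\end{proof}

\subsection{Non-convergence under condition $(R)$}

A single step that increases the distance to $o$ does not preclude convergence. We have to repeat that step indefinitely, using the proximal maps of one function. For this we place a nested family of small balls around $o$. Each ball is selected by its own step size, and reflecting in it turns the iterate around $o$ at almost no cost in distance.

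\begin{theorem}\label{divR}
Suppose that $X$ is not two-point homogeneous, and let $\Lambda>0$. There exist a continuous $h:X\to\R$, strongly convex with modulus $1$, a finite set $\mathcal B\subset[\Lambda,\infty)$, a point $x_0$ and $t_0\in(0,1)$ with the following property. For each $t\in(t_0,1)$ there are $\beta_k\in\mathcal B$ such that the run with $\alpha_k=0$ and $\rho_k=1+t$ does not converge to the minimizer of $h$.
\end{theorem}
\begin{proof}
By Lemma \ref{rigid}, fix $o,z_*,y_*$ satisfying \eqref{gain}. Write $r(y)=d(y,o)$ and $v(y)=\log_oy/r(y)$, and put $R=r(y_*)>0$ and $v_*=v(y_*)$.

\textbf{Step 1: A function realizing the gain.} By \eqref{gain}, the vector $n=\Lambda^{-1}\log_{z_*}y_*+\log_{z_*}o$ satisfies $\ip n{\log_{z_*}o}<0$. So for small $\delta>0$, the point $q=\exp_{z_*}(-\delta n)$ is the projection of $z_*$ onto $[q,o]$. The function
\[
\psi=|n|\max\{\dist(\cdot,[q,o])-\delta|n|/2,\,0\}
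\]
is convex, vanishes near $o$ and has gradient $n$ at $z_*$. Hence $h_0=\frac12r^2+\psi$ satisfies $\Prox_{\Lambda h_0}(y_*)=z_*$.

For $0<\kappa<\min\{1,R/2\}$, define
\[
W(y)=r(y)+\kappa\ip{v(y)}{v_*},\qquad\Omega=\{R-\kappa\le r\le R+2\kappa\}.
\]
Let $\Omega_+$, $\Omega_0$ and $\Omega_-$ be the compact parts of $\Omega$ on which $\ip{v}{v_*}$ lies in $[1-\kappa,1]$, $[-\frac12,1-\kappa]$ and $[-1,-\frac12]$, respectively. As $\kappa\to0$, the set $\Omega_+$ shrinks to $y_*$. By \eqref{gain} and continuity, we can therefore fix $\kappa$ so that $y\mapsto S(\Prox_{\Lambda h_0}(y),y)$ increases $r$ by more than $2\kappa$ on $\Omega_+$. Then
\begin{equation}\label{plusminus}
W(S(\Prox_{\Lambda h_0}(y),y))>W(y)\ \text{ on }\Omega_+,\qquad W(S(o,y))>W(y)\ \text{ on }\Omega_- .
\end{equation}

\textbf{Step 2: Infinitesimal moves on $\Omega_0$.} For $p$ near $o$ and $y\in\Omega_0$, let
\[
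G(p,y)=W\big(S(o,S(p,y))\big)-W(y).
\]
This function is smooth and $G(o,y)=0$. Let $\Gamma(y)\in T_oX$ be its gradient in $p$ at $o$.

We claim that $\Gamma(y)$ is not a multiple of $v(y)$. For $u\perp v(y)$, the derivative of $S(\cdot,y)$ at $o$ in direction $u$ is $J(2)$. Here $J$ is the Jacobi field along the geodesic through $y$ at time $0$ and $o$ at time $1$, with $J(0)=0$ and $J(1)=u$. This field is normal, and there are no conjugate points. So $u\mapsto J(2)$ is an isomorphism from $v(y)^\perp$ onto the tangent space at $S(o,y)$ of the sphere about $o$. The map $S(o,\cdot)$ is a diffeomorphism of that sphere. Since $v(y)\ne\pm v_*$, the restriction of $W$ to the sphere is not critical at $y$. The claim follows.

Hence there is $u\in T_oX$ with $\ip{\Gamma(y)}u>0$ and $\ip{v(y)}u>0$. For large $\varrho$, the vector $c=u-\varrho v(y)$ satisfies $|c|<\varrho$. By compactness, there are $\mu>0$ and finitely many pairs $(c_j,\varrho_j)$, $1\le j\le m$, with $|c_j|<\varrho_j$, such that $\Omega_0$ is covered by the compact sets
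\[
\Omega_j=\{y\in\Omega_0:\ip{\Gamma(y)}{c_j+\varrho_jv(y)}\ge\mu\}.
\]

\textbf{Step 3: Realizing the moves by proximal steps.} Let $\omega>0$ be small; all implied constants are independent of $\omega$ and $y$. Put $\varepsilon_j=\omega^{m+j}$ and let $B_j$ be the closed ball with center $\exp_o(\varepsilon_jc_j)$ and radius $\varepsilon_j\varrho_j$. Each $B_j$ contains $o$ in its interior. For small $\omega$, the ball $B_{j+1}$ lies in the interior of $B_j$, and $\psi$ vanishes near $B_1$. Define
\[
h=h_0+\sum_{j=1}^m\omega^j\dist(\cdot,B_j),\qquad b_j=3R\,\omega^{-j}.
\]
Then $h-\frac12r^2$ is convex, nonnegative and zero at $o$. So $h$ is strongly convex with modulus $1$ and has minimizer $o$.

On a neighborhood of $B_j$ we have $b_jh=3R\dist(\cdot,B_j)+g_j$, where
\[
g_j=b_j\Big(\tfrac12r^2+\sum_{i>j}\omega^i\dist(\cdot,B_i)\Big)
\]
is convex and $O(\omega)$-Lipschitz there. Given $y\in\Omega_j$, let $p$ minimize $g_j+\frac12d^2(y,\cdot)$ over $B_j$. Then $\log_py=\xi+\nu$ with $\xi\in\partial g_j(p)$, $|\xi|=O(\omega)$, and $\nu$ in the normal cone of $B_j$ at $p$.

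As $R/2\le r(y)\le2R$, we have $R/3<|\nu|<3R$ for small $\omega$. The upper bound gives $\nu\in3R\,\partial\dist(\cdot,B_j)(p)$, so that $p=\Prox_{b_jh}(y)$. The lower bound shows that $p\in\partial B_j$, with outer unit normal $\nu/|\nu|$. In normal coordinates at $o$, this normal equals $v(y)+O(\omega)$. Consequently
\[
\log_op=\varepsilon_j\big(c_j+\varrho_jv(y)+O(\omega)\big),\qquad G(p,y)\ge\varepsilon_j(\mu-O(\omega)).
\]
Moreover, $h-h_0$ is convex and $O(\omega)$-Lipschitz, so $\Prox_{\Lambda h}$ is uniformly within $O(\omega)$ of $\Prox_{\Lambda h_0}$. We now fix $\omega$ so small that all $b_j\ge\Lambda$, that $G(\Prox_{b_jh}(y),y)>0$ on each $\Omega_j$, and that \eqref{plusminus} holds with $h$ in place of $h_0$.

\textbf{Step 4: The run.} One step of the method is $T_\beta(y)=S_t(\Prox_{\beta h}(y),y)$. The point $p=\Prox_{\beta h}(y)$ satisfies $\frac12r^2(p)\le h(p)\le r^2(y)/2\beta$. Therefore $T_\beta\to S(o,\cdot)$ uniformly on bounded sets as $\beta\to\infty$ and $t\to1$. Also, for $t\in(0,1)$,
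\[
r(T_\beta y)\ge t\,d(y,p)-r(p)\ge(t-2\beta^{-1/2})\,r(y).
\]
By compactness, there are $b_\infty\ge\Lambda$ and $t_0<1$ such that for all $t\in(t_0,1)$:
\begin{itemize}
\item $T_\Lambda$ increases $W$ on $\Omega_+$, and $T_{b_\infty}$ increases $W$ on $\Omega_-$;
\item $T_{b_\infty}\circ T_{b_j}$ increases $W$ on $\Omega_j$ for $1\le j\le m$;
\item $r(T_{b_\infty}y)\ge R+\kappa$, and hence $W(T_{b_\infty}y)\ge R$, whenever $r(y)\ge R+2\kappa$.
\end{itemize}
Let $\mathcal B=\{\Lambda,b_1,\dots,b_m,b_\infty\}$. If $W(y)\ge R$, then $r(y)\ge R-\kappa$, so one of these cases applies to $y$. Thus one or two steps with step sizes in $\mathcal B$ lead to another point with $W\ge R$. Starting from $x_0=y_*$, we obtain a run with $r(x_k)\ge R-\kappa>0$ for infinitely many $k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{source}]
Let $X$ be two-point homogeneous, and let $h$ have modulus $\mu$ and minimizer $o$. The hypotheses of \cite{DP} imply $(R)$ and $\beta_k\ge1/\mu$. Compare the proximal objective at $z_k$ with its values along $[z_k,o]$ and differentiate at $z_k$. This gives
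\[
\ip{\log_{z_k}y_k}{\log_{z_k}o}\le-\tfrac12\beta_k\mu\,d^2(z_k,o).
\]
So \eqref{O} holds and $d(z_k,o)\le2d(y_k,z_k)$. By Theorem \ref{convR}, all three sequences converge to $o$.

For any other $X$, take $h$, $\mathcal B$ and $t$ from Theorem \ref{divR} with $\Lambda=2$. In the notation of \cite{DP}, the bifunction satisfies $(A1)$--$(A5)$ with $\gamma=1$ and every $\eta>0$. Put $\alpha=0$, $\rho=t$ and $e=1+\max\mathcal B$, and choose $\eta$ with $\eta<1/16$ and $4\eta e\le1-t$. Then $(C1)$, $(C1)^l$, $(C1)^u$ and $(C2)$ all hold, and the summability condition is trivial. But the run does not converge to the solution.
\end{proof}

\subsection{Non-convergence under condition $(I)$}

At $\alpha=1/3$ the second order term in the expansion of a step cancels, so the third derivative from Lemma \ref{product}(c) decides the behavior of slow runs.

\begin{theorem}\label{divI}
If $X$ is not two-point homogeneous, there are $\alpha<1/3$ and finitely many segments with a common endpoint for which cyclic projections with $\alpha_k=\alpha$ and $\rho_k=1$ have a nonconstant periodic run.
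\end{theorem}
\begin{proof}
It suffices to find $o$ and a periodic sequence $(x_k)$ such that
\begin{equation}\label{strict}
\ip{\log_{x_{k+1}}y_k}{\log_{x_{k+1}}o}<0,\qquad y_k=S_\alpha(x_k,x_{k-1}),
\end{equation}
holds for all $k$ with $\alpha=1/3$. Indeed, these finitely many strict inequalities persist for slightly smaller $\alpha$. They make $x_{k+1}$ the projection of $y_k$ onto $[o,x_{k+1}]$, and they exclude a constant sequence.

Take $o$ and $\gamma$ from Lemma \ref{rigid}. Let $\phi=\frac12d^2(\cdot,o)$ and $C(u)=\nabla^3\phi(u,u,u)$. Then $\gamma(0)\ne o$, and $\gamma'(0)$ is tangent to the sphere about $o$ through $\gamma(0)$. Reversing $\gamma$ if necessary, we have $C(\gamma'(0))>0$. Choose a curve $\eta$ in that sphere with $\eta'(0)=\gamma'(0)$, and put $c(t)=\eta(\delta(\sin t+\sin2t))$. Since $\int_0^{2\pi}(\cos t+2\cos2t)^3\,dt=3\pi$, we can fix $\delta>0$ so small that $\int_0^{2\pi}C(\dot c)\,dt>0$.

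Let $D$ be the covariant derivative along a curve. As $\phi\circ c$ is constant,
\begin{gather*}
0=C(\dot c)+3\Hess\phi(\dot c,D\dot c)+\ip{\nabla\phi}{D^2\dot c},\\
\tfrac d{dt}\Hess\phi(\dot c,\dot c)=C(\dot c)+2\Hess\phi(\dot c,D\dot c).
\end{gather*}
Integrating over a period shows that the mean $\mu$ of $\ip{\nabla\phi}{D^2\dot c}$ is half the mean of $C(\dot c)$, so $\mu>0$. Choose a periodic $g$ with $3g'=\ip{\nabla\phi}{D^2\dot c}-\mu$. For $\varepsilon=2\pi/N$ with $N$ large, move $c(t)$ along its ray from $o$ to the point $c_\varepsilon(t)$ with $\phi(c_\varepsilon(t))=\phi(c(t))+\varepsilon^2g(t)$. Put $x_k=c_\varepsilon(k\varepsilon)$.

Use normal coordinates centered at $x_{k+1}$, in which $x_k,x_{k-1}$ have coordinates $p,q$. The function $S_{1/3}(p,q)-(4p-q)/3$ vanishes when $q=2p$. Its Taylor polynomial of degree two at the origin vanishes too, because the Christoffel symbols do so there. Since $p,q=O(\varepsilon)$ and $q-2p=O(\varepsilon^2)$, this function is $O(\varepsilon^4)$. At the center of normal coordinates, the first three coordinate derivatives of a curve agree with its covariant derivatives. Hence, uniformly in $k$ and with derivatives taken at $t=(k+1)\varepsilon$,
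\[
\log_{x_{k+1}}y_k=-\tfrac23\varepsilon\,\dot c_\varepsilon+\tfrac29\varepsilon^3D^2\dot c_\varepsilon+O(\varepsilon^4).
\]
Pairing with $\nabla\phi=-\log_{x_{k+1}}o$ gives
\[
-\tfrac23\varepsilon^3g'+\tfrac29\varepsilon^3\ip{\nabla\phi}{D^2\dot c}+O(\varepsilon^4)=\tfrac29\mu\varepsilon^3+O(\varepsilon^4).
\]
This is positive for large $N$, which is \eqref{strict}.
\end{proof}

This completes the proof of Theorem \ref{main}.

\subsection{Symmetric spaces of higher rank}

\begin{proof}[Proof of Theorem \ref{higher}]
Let $\rho>1$ be arbitrary. Given $o$, call a pair $(p,p')$ a \emph{step} if $z=\exp_p(\rho^{-1}\log_pp')$ satisfies $\ip{\log_zp}{\log_zo}<0$. In that case $z$ is the projection of $p$ onto $[o,z]$, and $p'=S_{\rho-1}(z,p)$.

By Lemmas \ref{dichotomy} and \ref{product}(b), there are $o$ and a step $(p_0,p_1)$ with $d(p_1,o)>d(p_0,o)>0$. Using polar coordinates, join $p_1$ to $p_0$ by a smooth curve $c$ along which $r=d(c(\cdot),o)$ has negative derivative. For the pair $(c(t),c(t+\varepsilon))$, the inner product above is $\varepsilon rr'/\rho+O(\varepsilon^2)$. A fine subdivision of $c$ therefore yields a closed polygon $p_0,p_1,\dots,p_N=p_0$ of steps, with associated points $z_i$. This polygon is a periodic run of the $\rho$-relaxed projections onto the segments $[o,z_i]$.

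Given $\alpha\in(0,1)$, take such a polygon for $\rho=1/(1-\alpha)$. Divide each edge into $n$ pieces with lengths in the ratio $1:\alpha:\dots:\alpha^{n-1}$, and list all resulting points periodically as $(x_k)$. Let $y_k=S_\alpha(x_k,x_{k-1})$. If $x_k$ is interior to an edge, then $y_k=x_{k+1}$. If $x_k=p_i$, then $y_k\to p_i$ and $x_{k+1}\to z_i$ as $n\to\infty$, so the inequality in \eqref{strict} holds for large $n$. In both cases $x_{k+1}$ is the projection of $y_k$ onto $[o,x_{k+1}]$.
\end{proof}

\begin{remark}
The constants in Theorem \ref{main} cannot be enlarged. For $\rho_k=2$, reflection in a point is periodic. For $\alpha>1/3$ and $\dim X\ge2$, sample a regular closed curve $c$ in a sphere about $o$ as in the proof of Theorem \ref{divI}. Then
\[
\ip{\nabla\phi}{\log_{x_{k+1}}y_k}=\tfrac12(3\alpha-1)\varepsilon^2\Hess\phi(\dot c,\dot c)+O(\varepsilon^3)>0
\]
for small $\varepsilon$, which again gives a periodic run.
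\end{remark}

\begin{remark}
We close with the scope of the counterexamples. Theorem \ref{divR} needs varying step sizes, as permitted in \cite{EB,DP}. Indeed, for constant $\beta$, $\alpha_k=0$ and $\rho_k=1+t<2$ with $t>0$, the distances $\ell_k=d(y_k,z_k)$ satisfy
\[
h(z_{k+1})+\ell_{k+1}^2/2\beta\le h(z_k)+t^2\ell_k^2/2\beta .
\]
So $\ell_k\to0$, and the method converges for strongly convex $h$ on every $X$. Theorems \ref{higher} and \ref{divI} use several operators, and we do not decide whether one would suffice. Nor do we decide whether the convergence assertions of \cite{DP} hold on rank one spaces for bifunctions other than those of Corollary \ref{source}.
\end{remark}

\end{document}
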